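# Budgeted REM: From One Dummy Edge To Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual entropy minimization (REM), due to Liu, Liu, Zhang, Zhu and Li, hides a community structure by adding dummy edges that lower its normalized residual entropy. Their algorithm finds the best single edge and is iterated to spend a budget of $k$ edges. We study how far this can be improved on $n$-vertex graphs. With two communities and a budget quadratic in $n$, iterated REM can miss the optimum by a factor $\Omega(n^{2/3}/\log n)$. When communities are connected, the best worst-case factor for a deceptor that orders its edges without knowing $k$ is $n^{1/5}$, up to logarithmic factors. When $k$ is known, we give a polynomial-time approximation scheme for all instances. Finally, we show that approximation within $1+n^{-3}$ is NP-hard, and W[1]-hard in $k$, so the scheme cannot be made fully polynomial unless P = NP.

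## 1 Introduction

The communities of a social network can expose attributes that its users never disclosed. A data owner may therefore wish to blur the communities before releasing the network. Liu et al. [1] call this task *community structure deception*. They measure the visibility of a partition by its normalized residual entropy $\rho$, and give an efficient algorithm, REM, that finds the non-edge whose addition minimizes $\rho$. Their experiments iterate it for up to 20,000 steps and find that $\rho$ tracks the success of community detection.

The guarantee in [1] covers one step. It leaves open how good the result is after $k$ steps, and whether the best $k$ edges can be found efficiently. These questions present two difficulties. First, $\rho$ is not monotone: an edge that helps now can raise the lowest value reachable later. Second, edges inside a community make the objective non-convex, so known results on optimizing over degree sequences do not apply directly.

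This paper addresses both questions.

1. For all sufficiently large $\kappa\le n$, we construct a graph with two communities and a budget $k\le\kappa|E|$ on which iterated REM loses a factor $\Omega(\kappa^{2/3}/\log\kappa)$. This holds for every tie-breaking rule and stopping time (Theorem 1).
2. Every deceptor that orders its edges without knowing the budget loses $\Omega(n^{1/5}/\log n)$ in the worst case. A simple ordering achieves $O(n^{1/5}\log n)$ whenever communities are connected (Theorem 2).
3. Given the budget, a $(1+\varepsilon)$-approximation can be found in polynomial time for every fixed $\varepsilon$. The key fact is that some near-optimal solution adds internal edges to only $O(\varepsilon^{-2})$ communities (Theorem 3).
4. Approximation within $1+n^{-3}$ is NP-hard, and W[1]-hard in $k$ (Theorem 4).

All four results concern the objective $\rho$. We make no claim about the accuracy of particular detectors.

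**Related work.** Structural entropy was introduced in [2]. Methods for hiding a single community appear in [3, 4, 5], and [6] uses greedy entropy-increasing edge additions for community obfuscation. The closest work is [1]. We know of no earlier approximation guarantee or hardness result for its objective with $k>1$.

Convex functions of subgraph degrees can be minimized by matching methods [7, 8], and our Lemma 5 adapts this technique. [8] also proves hardness for specially chosen non-convex functions, whereas our reduction must work with the one function $\rho$. We linearize the ratio as in [9] and orient edges by degree as in [10]. Judging a single ordering against all budgets follows [11].

## 2 Problem Formulation

An *instance* is a connected simple graph $G=(V,E)$ on $n\ge4$ vertices with a partition $\mathcal P=\{X_1,\dots,X_L\}$ of $V$. It is *proper* if each community $X_j$ induces a connected subgraph. A pair of vertices is *internal* if it lies in one community, and *cross* otherwise. Adding a set $F$ of non-edges gives the *expansion* $G\oplus F$.

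In an expansion $\Gamma$, let $d_v$ be the degree of $v$, let $T=\sum_vd_v$, and let $\nu_j=\sum_{v\in X_j}d_v$ be the volume of $X_j$. Let $I_j$ be twice the number of edges inside $X_j$, and put $I=\sum_jI_j$. Note that $n\le T\le n^2$. By equations (4) and (8) of [1], the normalized residual entropy is

$$\rho(\Gamma)=\frac NH,\qquad N=\sum_jI_j\ln\frac T{\nu_j},\qquad H=\sum_vd_v\ln\frac T{d_v}.$$

We have $0\le\rho\le1$. We assume $L\ge2$ and $I>0$ in $G$, since otherwise $\rho(G)=0$.

**Definition 1.** *Budgeted REM asks, given $k$, for a set $F$ attaining $\mathrm{OPT}_k:=\min_{|F|\le k}\rho(G\oplus F)$. We take $k$ to be at most the number of non-edges.*

**Definition 2.** *An incremental deceptor orders the non-edges of an instance without knowing $k$. Its value at budget $k$ is the least $\rho(G\oplus F)$ over prefixes $F$ of length at most $k$. Its competitive ratio is the maximum over $k$ of this value divided by $\mathrm{OPT}_k$.*

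*Iterated REM* is the incremental deceptor that always adds a non-edge $e$ minimizing $\rho(\Gamma\oplus e)$ in the current graph $\Gamma$.

We divide the non-edges into *channels*. Channel $0$ contains the cross non-edges, and channel $j\ge1$ contains those inside $X_j$. Define

$$w_0=I,\qquad w_j=T-\nu_j\quad(j\ge1),\qquad \sigma=\min_{0\le i\le L}\frac{w_i}T.$$

Adding an edge of channel $i$ leaves $w_i$ unchanged. Adding any other edge raises $w_i$ by at least $1$. The next lemma shows that $\sigma$ determines $\rho$ up to a logarithmic factor.

**Lemma 1.** *In every expansion:*

- *(a) $\frac12T\ln T\le H\le T\ln n$.*
- *(b) At most one channel has $w_i<T/3$.*
- *(c) $\sigma/(3\ln n)\le\rho\le4\sigma$.*
- *(d) If $L=2$, then $\rho\le2h(\nu_1/T)/\ln n$, where $h$ is the binary entropy in nats.*

*Proof.* (a) The upper bound holds because $H/T$ is the entropy of a distribution on $V$. For the lower bound, write $H=\frac12\sum\ln(T^2/(d_ud_v))$, summing over the $T$ ordered adjacent pairs. Since $\sum d_ud_v\le T^2$, Jensen's inequality gives the claim.

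(b) For $1\le i<j$ we have $w_i+w_j\ge T$. At most $w_j$ edges leave $X_j$, so $w_0\ge I_j\ge T-2w_j$.

(c) Let $\mu=\min_{j\ge1}w_j$. From $\ln(T/\nu_j)\ge w_j/T$ and (b), we get $N\ge I\mu/T\ge\sigma T/3$. Conversely, $N\le I\ln T$. The community of largest volume contributes at most $\mu$ to $N$, and the others at most $\mu\ln T$ together. Hence $N\le2\sigma T\ln T$. Now apply (a).

(d) Since $I_j\le\nu_j$, we have $N\le Th(\nu_1/T)$. Apply (a). $\square$

We also need the effect of one edge. Let $f(d)=(d+1)\ln(d+1)-d\ln d$. For $d\ge1$, the function $f$ is increasing and satisfies

$$\ln(d+1)\le f(d)\le\ln(d+1)+1,\qquad f(d+1)-f(d)\le\ln2.$$

For a non-edge $e=uv$ of $\Gamma$, put

$$\xi(e)=\begin{cases}-I_i\ln(1+1/\nu_i)-I_j\ln(1+1/\nu_j)&\text{if $e$ joins $X_i$ to $X_j$, } i\ne j,\\[2pt] 2\ln\frac{T+2}{\nu_j+2}-I_j\ln(1+2/\nu_j)&\text{if $e$ lies in $X_j$.}\end{cases}$$

Always $\xi(e)\ge-2$, and $\xi(e)\le0$ for cross pairs. For $\lambda\in[0,1]$, define $\Psi_\lambda=N-\lambda H$ and the *price*

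$$\pi_\lambda(e)=\xi(e)+\lambda\big(f(d_u)+f(d_v)\big).$$

**Lemma 2.** *Adding $e=uv$ changes $N$ by $I\ln(1+2/T)+\xi(e)$ and changes $H$ by $f(T)+f(T+1)-f(d_u)-f(d_v)$. Hence*

$$\Psi_\lambda(\Gamma\oplus e)-\Psi_\lambda(\Gamma)=I\ln(1+2/T)-\lambda\big(f(T)+f(T+1)\big)+\pi_\lambda(e).\tag{1}$$

*If $\lambda=\rho(\Gamma\oplus e)\le\rho(\Gamma\oplus e')$, then $\pi_\lambda(e)\le\pi_\lambda(e')$.*

*Proof.* The identities follow by substitution, using $H=T\ln T-\sum_vd_v\ln d_v$. The last claim follows from (1), since $\Psi_\lambda(\Gamma\oplus e)=0\le\Psi_\lambda(\Gamma\oplus e')$. $\square$

## 3 The Limits of Incremental Deceptors

We begin with an example in which REM exhausts three channels in turn. Each time it switches channels it forfeits its progress, while the optimum uses only the last channel.

**Theorem 1.** *There are constants $\kappa_0,c>0$ with the following property. For all $n\ge\kappa\ge\kappa_0$, there are a proper $n$-vertex instance with $L=2$ and a budget $k\le\kappa|E|$ such that every graph $\Gamma$ visited by iterated REM, under any tie-breaking, satisfies*

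$$\rho(\Gamma)\ge c\,\frac{\kappa^{2/3}}{\ln\kappa}\,\mathrm{OPT}_k.$$

*In particular, its worst-case competitive ratio is $\Omega(n^{2/3}/\log n)$.*

*Proof.* Let $\theta=\lceil n^2/\kappa\rceil\ge n$ and $s=\lfloor n\kappa^{-1/3}\rfloor$. As $\kappa\to\infty$,

$$s^2\sim\theta\kappa^{1/3},\qquad sn\sim\theta\kappa^{2/3},\qquad n^2\sim\theta\kappa.$$

Fix a large integer constant $B$, and take $\kappa_0$ large in terms of $B$. Let $X_1$ induce a connected graph with $s$ vertices and $B\theta$ edges. Let $X_2$ induce a connected graph with $n-s$ vertices and $\theta$ edges. Join them by one edge.

Let $k\le n^2/2\le\kappa|E|$ be the size of channel 2. Adding this whole channel gives $\nu_1/T=O(1/\kappa)$. By Lemma 1(d),

$$\mathrm{OPT}_k=O\!\left(\frac{\ln\kappa}{\kappa\ln n}\right).$$

By Lemma 1(c), it suffices to show that $\sigma=\Omega(\kappa^{-1/3})$ throughout the run. At each step, let $\lambda$ be the value of $\rho$ after REM's choice. By Lemma 2, that choice has minimum price.

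*Phase 1: $X_1$ is not yet a clique.* We show by induction that $I_2=2\theta$ and $\nu_2\le4\theta$. These conditions give $\nu_2/T\le2/B$. For a non-edge $e'$ in $X_1$, Lemma 1(d) gives

$$\lambda\le\rho(\Gamma\oplus e')\le2h(2/B)/\ln n.$$

Thus $\pi_\lambda(e')\le\xi(e')+8h(2/B)$. Since $I_1\ge\nu_1-\nu_2$, the right side tends to $-2$ uniformly as $B\to\infty$. So $\pi_\lambda(e')<-3/2$ for large $B$.

Every non-edge in $X_2$ has positive price for large $B$. If $\nu_2=4\theta$, every cross non-edge has price at least $-1-I_2/\nu_2=-3/2$. This proves the induction step, so REM eventually completes $X_1$. During this phase all $w_i\ge2\theta$ and $T\le s^2+8\theta$. Hence $\sigma=\Omega(\kappa^{-1/3})$.

*Phase 2: $X_1$ is a clique and a cross non-edge $e'$ remains.* We show that REM adds a cross edge, so that $I_2$ stays equal to $2\theta$. Here $I_2/T=o(1)$ as $\kappa\to\infty$. If $\Gamma\oplus e'$ has $g$ cross edges, then in that graph

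$$\frac NT\le\frac{I_1\nu_2}{\nu_1T}+\frac{I_2}T\ln\frac T{I_2}\le\frac{I_1g}{(I_1+g)^2}+o(1)\le\frac14+o(1).$$

By Lemma 1(a), $\lambda\le(\frac12+o(1))/\ln n$. Therefore $\pi_\lambda(e')\le2\lambda(\ln n+1)\le1+o(1)$.

A non-edge in $X_2$ has price at least $2\ln\frac{T+2}{\nu_2+2}-2I_2/\nu_2$. Also $\nu_2\le T/2$, because $I_2\le I_1$. If $\nu_2\ge T/10$, this price is at least $2\ln2-o(1)$. Otherwise it is at least $2\ln10-2-o(1)$. Both bounds exceed $\pi_\lambda(e')$, as required.

During this phase $w_0\ge s(s-1)$ and $T=O(sn)$. Moreover, $w_2\ge w_1=\nu_2\ge2\theta$ and $T\le2\nu_2+s^2$. Hence $\sigma=\Omega(\kappa^{-1/3})$.

*Phase 3: only non-edges in $X_2$ remain.* Now $w_1,w_2\ge s(n-s)$ and $T\le n^2$, while $w_0/T$ only increases. Again $\sigma=\Omega(\kappa^{-1/3})$. $\square$

Part of this loss is unavoidable for any incremental deceptor. To determine how much, we need a lower bound on the optimum. Let $T_0=2|E|$ and $\tau=T_0+2k$. Let $C_i$ be the total volume after adding all of channel $i$ to $G$.

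**Lemma 3.** *With $w_i$ evaluated in $G$,*

$$\mathrm{OPT}_k\ge\frac1{6\ln n}\min_i\frac{w_i}{\min\{\tau,C_i\}}.$$

*Proof.* Let $|F|\le k$, and suppose $r$ edges of $F$ lie outside channel $i$. Put $M=\min\{\tau,C_i\}\ge w_i$. In $G\oplus F$, the quotient for channel $i$ in the definition of $\sigma$ is at least $(w_i+r)/(M+2r)\ge w_i/(2M)$. Apply Lemma 1(c). $\square$

**Theorem 2.**

*(a) For every large $n$, there is a proper instance with $L=2$ on which every incremental deceptor has competitive ratio $\Omega(n^{1/5}/\log n)$. This also holds for the expected value of a randomized deceptor.*

*(b) There is a polynomial-time incremental deceptor with competitive ratio $O(n^{1/5}\log n)$ on all proper instances.*

*Proof.* (a) Let $X_1$ induce a connected graph with $\lfloor n^{4/5}\rfloor$ vertices and $\lceil n^{6/5}\rceil$ edges. Let $X_2$ be a path on the other vertices, joined to $X_1$ by one edge. Let $k_1,k_2$ be the sizes of channels 1 and 2. Adding either whole channel and applying Lemma 1(c) gives

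$$\mathrm{OPT}_{k_1}=O(n^{-3/5}),\qquad \mathrm{OPT}_{k_2}=O(n^{-4/5}).$$

In every expansion, $w_1=\nu_2\ge n$ and $T\le2\nu_2+I_1$. Hence

$$w_1/T\ge n/(2n+I_1).\tag{2}$$

Fix an ordering. During its first $k_1$ steps, $T\le2n^{8/5}$, so $w_0/T$ and $w_2/T$ are $\Omega(n^{-2/5})$.

Suppose $I_1\le n^{7/5}$ after step $k_1$. Then (2) gives $\sigma=\Omega(n^{-2/5})$ up to that step. By Lemma 1(c), the ordering loses the claimed factor at budget $k_1$.

Otherwise $w_0,w_2\ge n^{7/5}$ from step $k_1$ onward. Using $T\le n^2$, $I_1\le n^{8/5}$ and (2), we get $\sigma=\Omega(n^{-3/5})$ at every step. The ordering then loses the claimed factor at budget $k_2$.

For a random ordering, one of the two cases has probability at least $1/2$.

(b) Let channel $a$ minimize $w_i$ in $G$, and write $w=w_a$ and $C=C_a$. Some channel $b$ has $C_b\ge n^2/8$. Indeed, a community with more than $n/2$ vertices provides one, and if there is none then $C_0\ge n^2/2$.

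If $C\ge n^2/8$, list channel $a$ first. This reaches $\sigma\le8w/\tau$, so the ratio is $O(\log n)$ by Lemmas 1 and 3.

Now suppose $C<n^2/8$. We claim that $w\ge n/2$. If $a\ge1$, at least $n/2$ vertices lie outside $X_a$. If $a=0$, some connected community has more than $n/2$ vertices, so $w\ge n-2$. This proves the claim.

Put $\alpha=w/\min\{\tau,C\}$ and $\beta=T_0/\tau$. By Lemmas 1(b) and 3,

$$\mathrm{OPT}_k=\Omega(\min\{\alpha,\beta\}/\log n).$$

Given $Z\in[T_0,C]$, list edges of channel $a$ until the volume reaches $Z$, then channel $b$, then the rest. The least value $\sigma^*$ of $\sigma$ within $k$ steps satisfies

$$\sigma^*\le w/\min\{\tau,Z\}\qquad\text{and}\qquad\sigma^*\le16Z/\tau.$$

The first bound comes from channel $a$. The second is trivial if $\tau\le2Z$. Otherwise, channel $b$ keeps $w_b\le2Z$ until the volume is at least $\tau/8$.

Three choices of $Z$ give the following bounds, for every $k$.

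| Choice of $Z$ | Parameter | Bounds |
|---|---|---|
| $T_0$ | $R_1=T_0/w$ | $\sigma^*\le16\beta\le16R_1\alpha$ |
| $\sqrt{CT_0}$ | $R_2=\sqrt{C/T_0}$ | $\sigma^*\le R_2\alpha$ and $\sigma^*\le16R_2\beta$ |
| $C$ | $R_3=wn^2/(CT_0)$ | $\sigma^*\le\alpha\le R_3\beta$ |

Choice $i$ therefore has competitive ratio $O(\max\{1,R_i\}\log n)$. The parameters do not depend on $k$, and

$$R_1^2R_2^2R_3=n^2/w\le2n.$$

Taking the choice with the smallest parameter gives $R_i\le(2n)^{1/5}$. $\square$

## 4 A Near-Optimal Budgeted Deceptor

Knowing $k$ removes the polynomial loss. A *profile* consists of a size $k'\le k$, a set $S\subseteq\{1,\dots,L\}$, and a target volume $z_j$ for each $j\in S$. A set $F$ *fits* the profile if:

- $|F|=k'$;
- every internal edge of $F$ lies in some $X_j$ with $j\in S$;
- $X_j$ has volume $z_j$ in $G\oplus F$ for each $j\in S$.

Algorithm 1 searches the profiles with small $S$. It is justified by the two lemmas that follow.

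---

**Algorithm 1:** A budgeted REM deceptor

**Input:** $G$, $\mathcal P$, budget $k$, accuracy $\varepsilon\in(0,1]$
**Output:** A set $F^*$ of at most $k$ non-edges

1. Set $q\leftarrow\min\{L,\lceil900/\varepsilon^2\rceil\}$ and $p\leftarrow\lceil\log_2(18n^3/\varepsilon)\rceil$.
2. Set $lo\leftarrow0$, $hi\leftarrow1$ and $F^*\leftarrow\emptyset$.
3. Repeat $p$ times:
   - Set $\lambda\leftarrow(lo+hi)/2$.
   - Minimize $\Psi_\lambda(G\oplus F)$, evaluated to within $2^{-p}$, over all $F$ fitting a profile with $|S|=q$.
   - If the minimum is at most $0$, set $hi\leftarrow\lambda$ and let $F^*$ be the minimizer. Otherwise set $lo\leftarrow\lambda$.
4. Return $F^*$.

---

**Lemma 4.** *For every integer $q>100$, some $F$ with $|F|\le k$ has internal edges in at most $q$ communities and satisfies $\rho(G\oplus F)\le\mathrm{OPT}_k/(1-10/\sqrt q)$.*

*Proof.* Let $\Gamma$ be an optimal expansion, and evaluate degrees and volumes in $\Gamma$. Call $X_j$ *light* if $\nu_j\le T/q$. At most $q$ communities are not light. Let $A$ be the set of added edges inside light communities. We show that $A$ is small, and then delete it.

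Orient each edge of $A$ from a *tail* to a *head* whose degree is at least as large. We claim that tails in different communities are adjacent in $\Gamma$.

Suppose instead that $u,u'$ are non-adjacent tails in different communities, with $d_{u'}\le d_u$. Let $u\to v$ be an edge of $A$. Both $uv$ and $uu'$ are non-edges of $\Gamma-uv$. By optimality and Lemma 2, their prices in that graph satisfy $\pi_\lambda(uv)\le\pi_\lambda(uu')$ for $\lambda=\mathrm{OPT}_k$. But $\xi(uv)\ge2\ln q-2$ and $\xi(uu')\le0$. Since $d_{u'}\le d_v$ and $d_v\ge2$,

$$2\ln q-2\le\lambda\big(f(d_{u'})-f(d_v-1)\big)\le\ln2.$$

This contradiction proves the claim.

Let $\ell_j$ be the number of tails in $X_j$, and put $\ell=\sum_j\ell_j$. The claim gives $\sum_j\ell_j(\ell-\ell_j)\le T$, so $\ell-\max_j\ell_j\le\sqrt T$.

A tail of outdegree $r$ has $r$ heads in its own community, each of degree at least $r$. Thus $r\le\sqrt{T/q}$. The community with the most tails contains at most $T/(2q)$ edges of $A$. Consequently,

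$$|A|\le\sqrt T\sqrt{T/q}+\frac T{2q}\le\frac{5T}{4\sqrt q}.$$

Delete the edges of $A$ one at a time. The total volume stays at least $3T/4$, so each deleted edge has $\xi\ge2\ln75-2>0$ in the resulting graph. By Lemma 2, each deletion lowers $N$, and lowers $H$ by at most $4\ln T$. By Lemma 1(a), the total loss in $H$ is at most $4|A|\ln T\le10H/\sqrt q$. $\square$

We use the following theorem of Edmonds and Johnson [12]; see also [13, Chapter 36]. *If each column of an integer matrix $M$ has absolute values summing to at most $2$, then a rational linear function can be minimized over $\{x\in\{0,1\}^m:Mx=b\}$, or infeasibility detected, in polynomial time.*

**Lemma 5.** *For a given profile and rational $\lambda\in[0,1]$, the function $\Psi_\lambda(G\oplus F)$, evaluated to within $2^{-p}$, can be minimized over the fitting sets $F$ in time polynomial in $p$ and the input size.*

*Proof.* Evaluate $d_v,\nu_j,I_j$ in $G$. Let $\delta_v$ be the degree of $v$ in $F$, let $\delta_j=\sum_{v\in X_j}\delta_v$, and let $m_j$ count the edges of $F$ inside $X_j$. Up to a known constant, the objective is

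$$\sum_{j\in S}2m_j\ln\frac{T_0+2k'}{z_j}-\sum_{j\notin S}I_j\ln(\nu_j+\delta_j)+\lambda\sum_v(d_v+\delta_v)\ln(d_v+\delta_v).$$

Introduce the following binary variables, where $1\le r\le2k'$:

- $x_e$ for each permitted non-edge, with cost $2\ln((T_0+2k')/z_j)$ if $e$ lies in $X_j$, and cost $0$ if $e$ is cross;
- $y_{v,r}$ for $v\in V$, with cost $\lambda f(d_v+r-1)$;
- $y'_{j,r}$ for $j\notin S$, with cost $-I_j\ln(1+1/(\nu_j+r-1))$.

Impose the constraints

$$\sum_{e\ni v}x_e=\sum_ry_{v,r}\quad(v\in V),\qquad \sum_{v\in X_j}\sum_ry_{v,r}=\begin{cases}z_j-\nu_j&(j\in S),\\ \sum_ry'_{j,r}&(j\notin S),\end{cases}$$

$$\sum_{j\notin S}\sum_ry'_{j,r}=2k'-\sum_{j\in S}(z_j-\nu_j).$$

The feasible vectors $x$ are exactly the fitting sets. The costs are non-decreasing in $r$, so for fixed $x$ it is optimal to use initial segments of the $y$ and $y'$ variables. Their costs then telescope to the objective, up to a constant.

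Each variable occurs in two constraints with coefficient $\pm1$. Round the costs to $p+O(\log n)$ bits and apply the Edmonds–Johnson theorem. $\square$

**Theorem 3.** *On every instance, Algorithm 1 returns a set with $\rho(G\oplus F^*)\le(1+\varepsilon)\mathrm{OPT}_k$ in time*

$$n^{O(\min\{L,\,\varepsilon^{-2}\})}\cdot\mathrm{poly}(\log(2/\varepsilon)).$$

*Proof.* There are at most $(k+1)L^q(2k+1)^q=n^{O(q)}$ relevant profiles, so Lemma 5 gives the running time.

Let $\rho^*$ be the least value of $\rho$ over the sets that fit them. If $q=L$, then $\rho^*=\mathrm{OPT}_k$. Otherwise Lemma 4 gives $\rho^*\le\mathrm{OPT}_k/(1-\varepsilon/3)\le(1+\varepsilon/2)\mathrm{OPT}_k$.

Since $H\ge1$, the loop maintains $\rho^*\ge lo-2^{-p}$ and $\rho(G\oplus F^*)\le hi+2^{-p}$. The output thus has value at most $\rho^*+3\cdot2^{-p}\le\rho^*+\varepsilon/(6n^3)$. All $w_i\ge1$, so Lemma 1(c) gives $\mathrm{OPT}_k\ge1/(3n^3)$. The theorem follows. $\square$

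## 5 Hardness of Budgeted REM

For fixed $L$, Theorem 3 reaches exponentially small error in polynomial time. We now show that for unrestricted $L$, even inverse-polynomial error is hard to reach.

The reduction uses a second-order effect: an internal edge becomes slightly cheaper when cross edges raise the volume of its community. We tune the graph until internal and cross edges tie at first order. The remaining term then rewards a clique.

**Construction.** Let $(K,t)$ be an instance of CLIQUE, with vertex set $\{1,\dots,m\}$ and $4\le t\le m$. Put $k=t+\binom t2$. By adding isolated edges, we may assume that $K$ has at least $k$ edges. Let $x=\max\{100m^2,x_0\}$ for a large absolute integer constant $x_0$. Then $k\le x$. All asymptotic notation below is uniform as $x\to\infty$.

The graph $G_0$ has three kinds of communities.

- *Gadgets $X_1,\dots,X_m$.* Gadget $X_j$ contains *ports* $a_j,a'_j,p_{j1},\dots,p_{jm}$ and a path on $x^{55}$ further vertices. One end of the path is adjacent to $p_{jj}$.
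- *The hub.* This is a clique on $x^{12}$ vertices, each adjacent to every path vertex.
- *Padding.* There are $x^{40}$ padding communities of $x^{17}$ vertices each. The internal edges of each one join $x^{12}$ chosen vertices to all its other vertices. Each has one edge to the hub.

Call the pairs $a_ja'_j$, and the pairs $p_{ij}p_{ji}$ with $ij\in E(K)$, *designated*. They are pairwise disjoint. Make every other pair of ports an edge. Finally, join ports to hub vertices so that each $a$-port has degree exactly $x$ and each $p$-port has degree exactly $x^6$.

The instance is proper and has $n\sim x^{57}$ vertices. Every non-port has degree at least $x^{12}$. All gadgets have the same volume $\nu\sim x^{67}$ and the same internal volume $I_*=O(x^{55})$. The total volume outside the padding is $O(x^{68})$.

Obtain $G_1,G_2,\dots$ by adding the missing internal edges of the padding communities one at a time. Along this sequence, the volume grows from $(2+o(1))x^{69}$ to $(1+o(1))x^{74}$. Fix a set $F_0$ of $k$ designated cross pairs. Let $T_r$ be the volume of $G_r\oplus F_0$, and define

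$$\lambda_r=\rho(G_r\oplus F_0),\qquad \gamma_r=\ln\frac{T_r}\nu-\lambda_r\big(f(x^6)-f(x)\big)-\frac2\nu.$$

**Lemma 6.** *Every $\lambda_r$ is at least $1/2$. An index $r$ with $|\gamma_r|=o(1/(k\nu))$ can be found in polynomial time.*

*Proof.* Edges inside padding communities carry a $1-o(1)$ fraction of the volume, and each such community has volume at most $x^{34}$. Thus $N\ge(35-o(1))T_r\ln x$, while $H\le(57+o(1))T_r\ln x$. This proves $\lambda_r\ge1/2$.

We have $f(x^6)-f(x)=5\ln x+O(1)$. Hence the first $\gamma_r$ is at most $(2-\frac52)\ln x+O(1)<0$, and the last is at least $(7-5)\ln x-O(1)>0$.

By Lemma 2, one edge changes $N$ and $H$ by $O(\ln T_r)$. By Lemma 1(a), it therefore changes $\rho$ by $O(1/T_r)$. Consecutive values of $\gamma_r$ thus differ by $O(x^{-69}\ln x)=o(1/(k\nu))$. The required index occurs at a sign change, and evaluating all $\gamma_r$ to $O(\log x)$ bits finds a suitable one. $\square$

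Fix this index, and write $G=G_r$, $\lambda=\lambda_r$ and $\Psi(F)=\Psi_\lambda(G\oplus F)$. Note that $\Psi(F_0)=0$.

Call $F$ *regular* if it consists of exactly $k$ designated pairs. A regular set is described by $S=\{j:a_ja'_j\in F\}$ and $Y=\{ij:p_{ij}p_{ji}\in F\}\subseteq E(K)$, with $|S|+|Y|=k$. Let $y_j$ be the degree of $j$ in $Y$, and put $\operatorname{val}(F)=\sum_{j\in S}y_j$.

**Lemma 7.** *The minimum of $\Psi$ over $|F|\le k$ is attained by a regular set. Every regular set satisfies*

$$\Psi(F)=-\frac2\nu\big(\operatorname{val}(F)+o(1)\big).$$

*Proof.* After fewer than $k$ additions, some designated cross pair $e'$ is unused. Its price is at most $2\lambda f(x^6+k)=12\lambda\ln x+O(1)$. An undesignated non-edge has a non-port endpoint, so its price is at least $13\lambda\ln x-2$. Since $\lambda\ge1/2$, replacing an undesignated edge by an unused designated cross pair lowers $\Psi$.

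By (1), adding $e'$ changes $\Psi$ by at most $-2\lambda\ln T+12\lambda\ln x+O(1)$, which is negative. So a minimizer also uses the whole budget. This proves the first claim.

Let $F$ be regular. Below, "const" denotes quantities independent of $F$. Since designated pairs are disjoint,

$$-\lambda H=\text{const}-2\lambda|S|\big(f(x^6)-f(x)\big).$$

Put $\alpha_j=2$ for $j\in S$ and $\alpha_j=0$ otherwise. Put $\delta_j=\alpha_j+y_j$, so that $\sum_j\delta_j=2k$. Then

$$N=\text{const}+\sum_{j=1}^m(I_*+\alpha_j)\left(\ln\frac{T_r}\nu-\ln\Big(1+\frac{\delta_j}\nu\Big)\right).$$

Replacing each $\ln(1+\delta_j/\nu)$ by $\delta_j/\nu$ causes total error at most $(I_*+2)(2k)^2/\nu^2=o(1/\nu)$. The term $\sum_jI_*\delta_j/\nu$ is constant. Therefore

$$\Psi(F)=\text{const}+2|S|\gamma_r-\frac2\nu\operatorname{val}(F)+o(1/\nu).$$

By Lemma 6, $2|S|\gamma_r=o(1/\nu)$. Taking $F=F_0$ shows that the constant is also $o(1/\nu)$. $\square$

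**Lemma 8.** *Some regular set has $\operatorname{val}(F)\ge t(t-1)$ if and only if $K$ has a $t$-clique.*

*Proof.* A $t$-clique $S$ together with its edge set $Y$ has value $t(t-1)$. Conversely, suppose $\operatorname{val}(F)\ge t(t-1)$, and let $s=|S|$. If $s>t$, then $\operatorname{val}(F)\le2|Y|<t(t-1)$. If $s<t$, then, as $t\ge4$,

$$\operatorname{val}(F)\le|Y|+\binom s2=k+\frac{s(s-3)}2<k+\frac{t(t-3)}2=t(t-1).$$

So $s=t$, and all $\binom t2$ edges of $Y$ must have both endpoints in $S$. $\square$

**Theorem 4.** *Approximating budgeted REM within a factor $1+n^{-3}$ is NP-hard, and W[1]-hard with parameter $k$, even on proper instances. Under the Exponential Time Hypothesis, it cannot be done in time $g(k)\,n^{o(\sqrt k)}$ for any computable $g$.*

*Proof.* For every $|F|\le k$,

$$\rho(G\oplus F)=\lambda+\frac{\Psi(F)}{H(G\oplus F)},\qquad H(G\oplus F)=\big(1+O(k/T_r)\big)H(G),$$

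where the second equation follows from Lemmas 1(a) and 2. Put $\Delta=2/(\nu H(G))$ and $M=t(t-1)$. Since $Mk/T_r=o(1)$, Lemmas 7 and 8 give

$$\begin{aligned}\mathrm{OPT}_k&\le\lambda-\Delta\,(M-o(1))&&\text{if $K$ has a $t$-clique,}\\ \mathrm{OPT}_k&\ge\lambda-\Delta\,(M-1+o(1))&&\text{otherwise.}\end{aligned}$$

Now $\Delta\ge x^{-142}$, while $n^{-3}\sim x^{-171}$. Since $\mathrm{OPT}_k\le1$, a $(1+n^{-3})$-approximation has additive error $o(\Delta)$. Comparing its value with $\lambda-\Delta(M-\frac12)$, to $O(\log x)$ bits, decides CLIQUE.

The reduction takes polynomial time and has $k=O(t^2)$. CLIQUE is NP-hard and W[1]-hard in $t$ [14]. Under the Exponential Time Hypothesis, it has no $g(t)\,m^{o(t)}$-time algorithm [15]. The three claims follow. $\square$

## 6 Conclusions and Future Work

How well residual entropy can be minimized depends on whether the deceptor knows its budget. Without the budget, the best ratio on proper instances is $n^{1/5}$ up to logarithmic factors, and iterated REM is polynomially worse than this. With the budget, there is a polynomial-time approximation scheme, but no fully polynomial one unless P = NP.

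Polynomial losses require budgets much larger than $|E|$. Indeed, the $w_i$ never decrease, so by Lemma 1(c), adding nothing is already within $O((1+k/|E|)\log n)$ of optimal. Theorems 1 and 2 are therefore consistent with the experiments of [1], where $k<|E|$. The hardness in Theorem 4 already holds with $k=o(|E|)$.

Three questions remain open: (1) whether $2/3$ is the exact exponent for iterated REM, for which we have only the upper bound $O(n\log n)$; (2) whether Algorithm 1 can be improved to run in time $g(\varepsilon)\,n^{O(1)}$; and (3) whether hardness persists on graphs of bounded degree.
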